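\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Rsq}{\mathcal{R}_T^{sq}(L\circ\Theta)}
\newcommand{\disc}{\mathrm{disc}_T(\bm q)}
\newcommand{\cdisc}{\mathrm{disc}^{\mathrm c}_T(\bm q)}

\title{Long vs.\ Many Trajectories:\\ A Short Proof of Generalization on Dynamics Forecasting}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A forecasting model trained on $N$ independent trajectories of length $T$ has to generalize across both trajectories and time. Wang, Walters and Yu (2022) bound its excess risk by a discrepancy and a sequential Rademacher complexity. In this work, we show that their theorem is false in its stated generality, and we give a short proof of a corrected version. The correction has a factor of order $\sqrt{\lceil T/N\rceil}$ in place of $\sqrt{\log T}$, and this order is optimal. For normalized losses and weights, it implies the original inequality, constants included, whenever $T\le 36N\log T$. That range cannot be enlarged by more than a constant factor. A second short argument gives the original inequality for all $N$ and $T\ge2$ if the discrepancy is conditioned on the past. Neither proof uses covering numbers or Gaussian comparison.
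\end{abstract}

\section{Introduction}

Generalization bounds are a basic tool for comparing models of dynamical systems. Such bounds must allow the data to drift in time and to be strongly dependent along each trajectory. There are two main ways to obtain them. One follows a trajectory through time and controls a family of martingales by a sequential complexity \citep{rst,km}. The other treats each trajectory as one sample and uses the classical Rademacher complexity \citep{kmariet}.

Here, we study the main theorem of \citet[Theorem 3.2]{wwy}, on which their comparison of data augmentation and equivariant networks rests. It is stated for many independent trajectories, but in terms of the sequential complexity. Its proof follows \citet{km}. It symmetrizes an exponential moment, passes to a sequential cover, and takes a union bound. It then cites a sequential Sudakov minoration, which is in turn derived from Gaussian comparison. We know of no later proof or correction.

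The theorem cannot be proved as stated, because it fails for long trajectories. We give a counterexample and prove a sharp replacement. The proof cuts the $N\times T$ array of samples into $N$ wrapped diagonals and symmetrizes one of them. This produces one random sign per trajectory, whereas the sequential complexity has one sign per time step. We realize the former as majority votes of the latter, and Jensen's inequality finishes the comparison. The only concentration result needed is McDiarmid's inequality.

The individual devices are known. Averaging over subsamples goes back to \citet[Section 5]{hoeffding}, and \citet{uag} use it for Rademacher bounds with dependent data. Majority votes over blocks of signs appear in the online learning lower bound of \citet{bps}. Our second argument uses the conditional sequential Rademacher complexity of \citet{rss} as a potential. Up to constants, the martingale tail bound that it yields can also be obtained from \citet{rs}, who pass through minimax regret strategies and a comparison of tails. We need neither step.

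This paper makes three contributions:
\begin{itemize}
\item We give a short proof of an excess risk bound for all $N$, $T$ and real weights. For normalized losses and weights, it implies the inequality of \citet{wwy} when $T\le36N\log T$.
\item We show that their inequality can fail with probability one when $T\ge10^4N\log T$, and that the factor in our bound has the optimal order.
\item We prove their inequality with no restriction on $T/N$ for a conditional discrepancy, the kind used by \citet{km}.
\end{itemize}

\section{Background}

\subsection{Learning from Time Series}

The learner observes $N$ i.i.d.\ trajectories. Trajectory $i$ supplies samples $Z_1^{(i)},\dots,Z_T^{(i)}$ in $\mathcal Z=\mathcal X^k\times\mathcal X$, each consisting of a window of past states and the next state. We write $(Z_t)_{t\le T+1}$ for a generic trajectory and assume nothing about its dependence in time. The forecaster $f_\theta$, $\theta\in\Theta$, incurs a loss $L(\theta,z)\in[0,M]$ on the sample $z$. For fixed weights $\bm q\in\mathbb R^T$, the empirical risk is
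\[
R_n(\theta)=\frac1N\sum_{i=1}^N\sum_{t=1}^Tq_tL(\theta,Z_t^{(i)}).
\]
We adopt the usual measurability conventions. The space $\mathcal Z$ is standard Borel, conditional expectations come from regular conditional laws, and each $L(\theta,\cdot)$ is the pointwise limit of a sequence from one countable subfamily of measurable losses. Suprema over $\Theta$ can then be taken over that subfamily.

\begin{definition}[Sequential Rademacher Complexity, \citealp{rst,km}]\label{def:rad}
A tree $\bm z$ is a sequence of maps $z_t:\{\pm1\}^{t-1}\to\mathcal Z$, $t\le T$. With independent uniform signs $\sigma_1,\dots,\sigma_T$, let
\[
\Rsq=\sup_{\bm z}\E_{\bm\sigma}\sup_{\theta\in\Theta}\sum_{t=1}^T\sigma_tq_tL\big(\theta,z_t(\sigma_1,\dots,\sigma_{t-1})\big).
\]
\end{definition}

This is the quantity in the minoration that \citet{wwy} cite at the end of their proof. Their Definition 2.1 displays two variants of it, which we treat in Section~\ref{sec:length}.

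\begin{definition}[Discrepancy, \citealp{wwy}]
\[
\disc=\sup_{\theta\in\Theta}\Big|\sum_{t=1}^Tq_t\E L(\theta,Z_t)-\E L(\theta,Z_{T+1})\Big|.
\]
\end{definition}

\subsection{Concentration Inequalities}

We use two textbook facts \citep{mcdiarmid}. Fix $\delta\in(0,1)$ and constants $c_1,\dots,c_n$, and put $\eta=\sqrt{\frac12\sum_jc_j^2\log(1/\delta)}$.

\paragraph{McDiarmid's Inequality.} Let $\Phi$ be a function of $n$ independent variables that changes by at most $c_j$ when the $j$th variable is replaced. Then $\Phi\le\E\Phi+\eta$ with probability at least $1-\delta$.

\paragraph{Azuma--Hoeffding Inequality.} Let $W_0,\dots,W_n$ be a supermartingale such that, given the past, $W_j$ lies in an interval of length $c_j$. Then $W_n\le W_0+\eta$ with probability at least $1-\delta$.

\section{Long vs.\ Many Trajectories}

We first state the claimed bound and our replacement for it. We then examine the effects of trajectory length and of conditioning.

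\subsection{Risk Minimizers and the Claimed Bound}

The bounds involve the following objects.
\begin{itemize}
\item Population minimizer: $\theta^*\in\operatorname{argmin}_{\theta\in\Theta}\E L(\theta,Z_{T+1})$.
\item Fitted parameter: any $\hat\theta\in\Theta$ with $R_n(\hat\theta)\le R_n(\theta^*)$, for example an empirical risk minimizer.
\item Excess risk: $\mathcal E(\theta)=\E L(\theta,Z_{T+1})-\E L(\theta^*,Z_{T+1})$.
\end{itemize}
Theorem 3.2 of \citet{wwy} asserts that, with probability at least $1-\delta$, every fitted $\hat\theta$ satisfies
\begin{equation}\label{eq:claim}
\mathcal E(\hat\theta)\le2\,\disc+6M\sqrt{4\pi\log T}\,\Rsq
+\sqrt{\frac{2\log(2/\delta)}N}+\|\bm q\|_2\Big(M\sqrt{8\log\tfrac1\delta}+1\Big).
\end{equation}
We have made three points explicit. The printed $\log(2/\sigma)$ is read as $\log(2/\delta)$. The constant $M$ bounds the loss, as in their proof. Finally, $\hat\theta$ is fitted, which their proof assumes for its term II and without which no excess risk bound is possible.

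\subsection{Generalization Bound for Independent Trajectories}

Our main result keeps the same discrepancy and complexity and changes the coefficients.

\begin{theorem}\label{thm:main}
For all $N,T\ge1$, $\bm q\in\mathbb R^T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every fitted $\hat\theta$ satisfies
\begin{equation}\label{eq:main}
\mathcal E(\hat\theta)\le2\,\disc+2\sqrt{3\lceil T/N\rceil}\;\Rsq+M\|\bm q\|_1\sqrt{\frac{2\log(1/\delta)}N}.
\end{equation}
\end{theorem}

The proof is in Appendix~\ref{app:main}. Unlike \eqref{eq:main}, inequality \eqref{eq:claim} is not invariant under rescaling the loss, so a comparison of the two involves the scale.

\begin{corollary}[The Original Inequality]\label{cor:orig}
Let $T\ge2$ and $M\ge1$. With probability at least $1-\delta$, inequality \eqref{eq:claim} holds for every fitted $\hat\theta$ in each of the following cases:
\begin{itemize}
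\item[(a)] $T\le4N$, with arbitrary real weights;
\item[(b)] $T\le36N\log T$ and $M\|\bm q\|_1\le1$, for example a loss in $[0,1]$ and probability weights.
\end{itemize}
\end{corollary}

\subsection{Effect of Trajectory Length}\label{sec:length}

A restriction on $T$ is unavoidable. Watching a system at rest for longer reveals nothing new, yet it drives $\|\bm q\|_2$ and the complexity of any finite class to zero under uniform weights.

\begin{proposition}[Counterexample]\label{prop:counter}
Let $N\ge100$, $T\ge2$, $q_t=1/T$, $M=1$ and $\delta=1/2$. There are a deterministic system with a random parameter and a finite class $\Theta$ such that
\[
\disc=0,\qquad \Rsq\le\sqrt{2N\log 2/T},
\]
and every empirical risk minimizer has excess risk $1/2$. Consequently:
\begin{itemize}
\item[(a)] if $T\ge10^4N\log T$, then \eqref{eq:claim} fails with probability one;
\item[(b)] the factor $2\sqrt{3\lceil T/N\rceil}$ in \eqref{eq:main} cannot be replaced by a number below $0.3\sqrt{T/N}$.
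\end{itemize}
\end{proposition}

The proof is in Appendix~\ref{app:counter}. The argument of \citet{wwy} breaks where it inserts an independent sign at each time. Exchanging two independent trajectories preserves their joint law, but exchanging them at a single time generally does not.

The variants in their Definition 2.1 do not rescue \eqref{eq:claim}. Both are at most $\Rsq$, so the counterexample applies to both.
\begin{itemize}
\item The first replaces $\sup_{\bm z}$ by an expectation over trees, whose law is not specified. Our proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:orig} hold for this smaller quantity too, with the random tree $z_t\equiv Z_t^{(t\bmod N)}$.
\item The second is $\E_{\bm\sigma}\sup_\theta\frac1N\sum_{i,t}\sigma_tq_tL(\theta,Z_t^{(i)})$. In the counterexample it is at most $T^{-1/2}$. With this variant, \eqref{eq:claim} therefore fails for all sufficiently large $N$ and $T$, whatever their ratio.
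\end{itemize}

\subsection{Effect of Conditioning}

One can instead keep every coefficient in \eqref{eq:claim} and change the discrepancy. Let $\E_{t-1}$ denote expectation given all samples $Z_s^{(i)}$ with $s<t$, so that $\E_0=\E$. Conditioning the training terms as in \citet{km} gives the random variable
\[
\cdisc=\sup_{\theta\in\Theta}\Big|\frac1N\sum_{i=1}^N\sum_{t=1}^Tq_t\E_{t-1}L(\theta,Z_t^{(i)})-\E L(\theta,Z_{T+1})\Big|.
\]

\begin{theorem}\label{thm:cond}
For all $N,T\ge1$, $\bm q\in\mathbb R^T$ and $\delta\in(0,1)$, with probability at least $1-\delta$, every fitted $\hat\theta$ satisfies
\[
\mathcal E(\hat\theta)\le2\,\cdisc+2\,\Rsq+M\|\bm q\|_2\sqrt{2\log(1/\delta)}.
\]
In particular, if $T\ge2$ and $M\ge1$, then \eqref{eq:claim} holds with $\cdisc$ in place of $\disc$.
\end{theorem}

The proof is in Appendix~\ref{app:cond} and does not use Theorem~\ref{thm:main}. The price of this repair is that $\cdisc$ can be large for deterministic dynamics. In the counterexample it is at least $\frac34(1-1/T)$.

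\section{Conclusion}

We gave a short proof of a corrected generalization bound for dynamics forecasting. For normalized losses and weights, the inequality of \citet{wwy} is valid up to $T$ of order $N\log T$ and can fail beyond it. The right factor on the sequential complexity has order $\sqrt{\lceil T/N\rceil}$, and it becomes a constant once the discrepancy is conditioned. Both theorems allow any bounded loss and parameter set, including orbit-averaged losses and equivariant classes. One limitation is that we have not re-examined the symmetry corollaries of \citet{wwy}. Another is that our lower bound uses a system that does not mix, so better factors may hold under mixing assumptions.

\begin{thebibliography}{10}

\bibitem[Ben-David et~al.(2009)]{bps}
S.~Ben-David, D.~P\'al and S.~Shalev-Shwartz. Agnostic online learning. In \emph{COLT}, 2009.

\bibitem[Hoeffding(1963)]{hoeffding}
W.~Hoeffding. Probability inequalities for sums of bounded random variables. \emph{Journal of the American Statistical Association}, 58:13--30, 1963.

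\bibitem[Kuznetsov and Mariet(2019)]{kmariet}
V.~Kuznetsov and Z.~Mariet. Foundations of sequence-to-sequence modeling for time series. In \emph{AISTATS}, 2019. arXiv:1805.03714.

\bibitem[Kuznetsov and Mohri(2020)]{km}
V.~Kuznetsov and M.~Mohri. Discrepancy-based theory and algorithms for forecasting non-stationary time series. \emph{Annals of Mathematics and Artificial Intelligence}, 88, 2020. See also arXiv:1803.05814.

\bibitem[McDiarmid(1989)]{mcdiarmid}
C.~McDiarmid. On the method of bounded differences. In \emph{Surveys in Combinatorics}, pages 148--188. Cambridge University Press, 1989.

\bibitem[Rakhlin et~al.(2012)]{rss}
A.~Rakhlin, O.~Shamir and K.~Sridharan. Relax and localize: From value to algorithms. arXiv:1204.0870, 2012.

\bibitem[Rakhlin and Sridharan(2017)]{rs}
A.~Rakhlin and K.~Sridharan. On equivalence of martingale tail bounds and deterministic regret inequalities. In \emph{COLT}, 2017. arXiv:1510.03925.

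\bibitem[Rakhlin et~al.(2015)]{rst}
A.~Rakhlin, K.~Sridharan and A.~Tewari. Sequential complexities and uniform martingale laws of large numbers. \emph{Probability Theory and Related Fields}, 161:111--153, 2015.

\bibitem[Usunier et~al.(2005)]{uag}
N.~Usunier, M.-R.~Amini and P.~Gallinari. Generalization error bounds for classifiers trained with interdependent data. In \emph{NIPS}, 2005.

\bibitem[Wang et~al.(2022)]{wwy}
R.~Wang, R.~Walters and R.~Yu. Data augmentation vs.\ equivariant networks: A theory of generalization on dynamics forecasting. ICML Workshop on Principles of Distribution Shift, 2022. arXiv:2206.09450.

\end{thebibliography}

\appendix
\section{Appendix}

Write $\mathcal R=\Rsq$. For a bounded function $x$ on $\Theta$, let $h(x)=\sup_\theta x(\theta)$. The map $h$ is convex, positively homogeneous and $1$-Lipschitz for $\|\cdot\|_\infty$. Let $\ell(z)$ be the function $\theta\mapsto L(\theta,z)-L(\theta^*,z)$, so that $\|\ell(z)\|_\infty\le M$. On any tree, the term $\sigma_tL(\theta^*,z_t(\sigma_1,\dots,\sigma_{t-1}))$ has mean zero. Hence
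\begin{equation}\label{eq:R}
\mathcal R=\sup_{\bm z}\E\,h\Big(\sum_{t=1}^T\sigma_tq_t\,\ell\big(z_t(\sigma_1,\dots,\sigma_{t-1})\big)\Big).
\end{equation}

\subsection{Proof of the Generalization Bound}\label{app:main}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Put $Y_t^{(i)}=q_t\big(\E\ell(Z_t)-\ell(Z_t^{(i)})\big)$ and $\Phi=h\big(\frac1N\sum_{i,t}Y_t^{(i)}\big)$. Evaluating at a fitted $\hat\theta$ gives
\[
\Phi\ge\mathcal E(\hat\theta)-2\,\disc-\big(R_n(\hat\theta)-R_n(\theta^*)\big)\ge\mathcal E(\hat\theta)-2\,\disc.
\]
Replacing one trajectory changes $\Phi$ by at most $2M\|\bm q\|_1/N$. By McDiarmid's inequality, $\Phi\le\E\Phi+M\|\bm q\|_1\sqrt{2\log(1/\delta)/N}$ with probability at least $1-\delta$. It remains to show that $\E\Phi\le2\sqrt{3m}\,\mathcal R$, where $m=\lceil T/N\rceil$.

Read all superscripts modulo $N$. Take independent uniform signs $\sigma_1,\dots,\sigma_{mN}$, independent of the data. Let $B_i$ be the sum of the $m$ signs $\sigma_t$ with $t\equiv i\pmod N$, and let $\varepsilon^{(i)}$ be the sign of $B_i$, with ties broken by independent fair coins. The $\varepsilon^{(i)}$ are independent uniform signs, and by symmetry
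\begin{equation}\label{eq:maj}
\E[\sigma_t\mid\bm\varepsilon]=\rho\,\varepsilon^{(t)},\qquad
\rho=\E[\sigma_t\varepsilon^{(t)}]=\frac{\E|B_1|}m\ge\frac1{\sqrt{3m}}.
\end{equation}
The last step is H\"older's inequality $(\E B_1^2)^3\le(\E|B_1|)^2\,\E B_1^4$, with $\E B_1^2=m$ and $\E B_1^4\le3m^2$. Now
\[
\E\Phi
\overset{\text{(i)}}{\le}\E\,h\Big(\sum_{t=1}^TY_t^{(t)}\Big)
\overset{\text{(ii)}}{\le}2\,\E\,h\Big(\sum_{t=1}^T\varepsilon^{(t)}q_t\ell(Z_t^{(t)})\Big)
\overset{\text{(iii)}}{\le}\frac2\rho\,\E\,h\Big(\sum_{t=1}^T\sigma_tq_t\ell(Z_t^{(t)})\Big)
\overset{\text{(iv)}}{\le}\frac2\rho\,\mathcal R,
\]
which is at most $2\sqrt{3m}\,\mathcal R$. The four steps are justified as follows.
\begin{itemize}
\item[(i)] We have $\frac1N\sum_{i,t}Y_t^{(i)}=\frac1N\sum_{s=1}^N\sum_tY_t^{(s+t)}$. The $N$ inner sums have the same law, and $h$ is convex.
\item[(ii)] This is ordinary symmetrization of the independent variables $v_i=\sum_{t\le T,\ t\equiv i}q_t\ell(Z_t^{(i)})$. With independent copies $v_i'$,
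\[
\E h\Big(\sum_i(\E v_i-v_i)\Big)\le\E h\Big(\sum_i(v_i'-v_i)\Big)
=\E h\Big(\sum_i\varepsilon^{(i)}(v_i'-v_i)\Big)\le2\,\E h\Big(\sum_i\varepsilon^{(i)}v_i\Big).
\]
\item[(iii)] Use \eqref{eq:maj} and Jensen's inequality, conditionally on $\bm\varepsilon$ and the data.
\item[(iv)] Given the data, apply \eqref{eq:R} to the tree $z_t\equiv Z_t^{(t)}$.\qedhere
\end{itemize}
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:orig}]
Since $T\ge2$, in both cases $\lceil T/N\rceil\le36\log T+1\le12\pi\log T$. Thus $2\sqrt{3\lceil T/N\rceil}\le6M\sqrt{4\pi\log T}$. In case (a), $\|\bm q\|_1\le\sqrt T\|\bm q\|_2\le2\sqrt N\|\bm q\|_2$, so the last term of \eqref{eq:main} is at most $M\|\bm q\|_2\sqrt{8\log(1/\delta)}$. In case (b), it is at most $\sqrt{2\log(2/\delta)/N}$.
\end{proof}

\subsection{Proof of the Counterexample}\label{app:counter}

\begin{proof}[Proof of Proposition~\ref{prop:counter}]
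Draw $\omega$ uniformly from $\{1,\dots,4N\}\subset\mathbb R$ and let the system rest at $\omega$, so that $k=1$ and $Z_t=(\omega,\omega)$ for all $t$. Use the loss $\min\{1,|f(x)-y|\}$ and the forecasters
\[
f_*(x)=x+\tfrac14,\qquad f_A(x)=x+\mathbf 1\{x\notin A\}\quad\text{for }A\subset\{1,\dots,4N\},\ |A|=N.
\]
The process is stationary, so $\disc=0$. The risk of $f_*$ is $1/4$, and each $f_A$ has risk $3/4$. Some $A$ contains all observed states and has empirical risk $0$, whereas $f_*$ has empirical risk $1/4$. Every empirical risk minimizer is therefore some $f_A$, with excess risk $1/2$.

Subtracting $1/2$ from the loss does not change $\mathcal R$. After this subtraction, for any tree and any $\theta$, the sum in Definition~\ref{def:rad} has the form $\sum_t\sigma_ta_t$, where $a_t$ depends only on earlier signs and $|a_t|\le1/(2T)$. Since $\cosh u\le e^{u^2/2}$, we get $\E\exp(\lambda\sum_t\sigma_ta_t)\le e^{\lambda^2/(8T)}$. Summing over the at most $2^{4N}$ parameters and using Jensen's inequality gives
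\[
\mathcal R\le\inf_{\lambda>0}\Big(\frac{4N\log2}\lambda+\frac\lambda{8T}\Big)=\sqrt{\frac{2N\log2}T}.
\]

For (a), the hypotheses imply $T\ge10^6$. The right side of \eqref{eq:claim} is then at most
\[
6\sqrt{8\pi\log2}\,\sqrt{\frac{N\log T}T}+\sqrt{\frac{2\log4}N}+\frac{\sqrt{8\log2}+1}{\sqrt T}
\le0.251+0.167+0.004<\frac12.
\]
For (b), the last term of \eqref{eq:main} is at most $0.118$. A valid factor $K$ must satisfy $K\sqrt{2N\log2/T}\ge0.382$, so $K\ge0.3\sqrt{T/N}$.
\end{proof}

In this example the second variant of Section~\ref{sec:length} equals $\E_{\bm\sigma}\sup_\theta\big(\frac1T\sum_t\sigma_t\big)R_n(\theta)$. It is at most $\E|\frac1T\sum_t\sigma_t|\le T^{-1/2}$, as stated there.

\subsection{Proof of the Conditional Bound}\label{app:cond}

\begin{proof}[Proof of Theorem~\ref{thm:cond}]
Put $U_t=\frac1N\sum_i\ell(Z_t^{(i)})$ and $S_t=\sum_{s\le t}q_s(\E_{s-1}U_s-U_s)$. Evaluating at a fitted $\hat\theta$ gives $h(S_T)\ge\mathcal E(\hat\theta)-2\,\cdisc$. So it suffices to prove
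\begin{equation}\label{eq:tail}
\mathbb P\Big(h(S_T)>2\mathcal R+M\|\bm q\|_2\sqrt{2\log(1/\delta)}\Big)\le\delta.
\end{equation}
We may assume that $\Theta$ is finite. Indeed, this event is an increasing union of the corresponding events for finite subfamilies, whose complexities are at most $\mathcal R$.

With $\sigma$ a uniform sign, define functions on $\mathbb R^\Theta$ by
\[
V_T=h,\qquad V_{t-1}(x)=\sup_{z\in\mathcal Z}\E_\sigma V_t\big(x+2\sigma q_t\ell(z)\big).
\]
Each $V_t$ is convex and $1$-Lipschitz for $\|\cdot\|_\infty$. The two subtrees below a node can be optimized separately, so \eqref{eq:R} gives $V_0(0)=2\mathcal R$.

Condition on the samples before time $t$. Write $x=S_{t-1}$, and let $U_t'$ be a conditionally independent copy of $U_t$. Then
\begin{align*}
\E_{t-1}V_t(S_t)
&\le\E_{t-1}V_t\big(x+q_t(U_t'-U_t)\big)&&\text{(Jensen)}\\
&=\E_{t-1}\E_\sigma V_t\big(x+\sigma q_t(U_t'-U_t)\big)&&\text{(exchange $U_t$ and $U_t'$)}\\
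&\le\E_{t-1}\E_\sigma V_t\big(x+2\sigma q_tU_t\big)&&\text{(midpoint convexity and symmetry)}\\
&\le V_{t-1}(x)&&\text{(convexity, as $U_t$ averages values of $\ell$).}
\end{align*}
Thus $V_t(S_t)$ is a supermartingale that starts at $2\mathcal R$ and ends at $h(S_T)$. Given the past, any two possible values of $S_t$ are within $2M|q_t|$ in $\|\cdot\|_\infty$, so $V_t(S_t)$ lies in an interval of that length. The Azuma--Hoeffding inequality gives \eqref{eq:tail}. The last assertion of the theorem follows because $2\le6M\sqrt{4\pi\log T}$ when $T\ge2$ and $M\ge1$.
\end{proof}

\end{document}
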